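# A Moment Staircase for Locally Private In-degree Statistics in Directed Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a directed graph, a user knows whom it follows but need not know who follows it. This paper studies what an untrusted server can learn about in-degrees under edge local differential privacy, when each user holds only its out-neighbor list and the number of rounds is unrestricted. We consider $n$-vertex graphs with in- and out-degrees at most $d$, a privacy budget $\epsilon=O(1)$ with $\epsilon d=\Omega(\log^2 n)$, and zero or negligible $\delta$.

First, for every fixed $k\ge2$, we determine the optimal worst-case error of counting in-$k$-stars up to a factor $O(\log n)$. It is $\min\{nd^k,\ dn^{k/2}/\epsilon^{k-1}\}$ for $d\le\sqrt n/\epsilon$, and $n^{3/2}d^{k-2}/\epsilon^2$ for larger $d$.

Second, let $\epsilon$ be constant and $d=n^\alpha$, where $0<\alpha<1/2$ and $1/(1-2\alpha)$ is not an integer. The server can then learn the first $\lceil 1/(1-2\alpha)\rceil$ moments of the normalized in-degree distribution. For every continuous statistic of this distribution, the optimal worst-case error converges exactly to the uncertainty that these moments leave.

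Two rounds attain both upper bounds. The lower bounds rest on a matrix-martingale inequality for multi-party protocols.

## 1 INTRODUCTION

Relations such as following, citing and voting have a direction, and each is recorded by the person who creates it. Wei et al. [1] studied private triangle counting in such graphs. They identified what separates the directed local model from the undirected one: a user sees only its *out-neighbors*. Their protocol works around this obstacle for cycle and flow triangles. Their analysis gives upper bounds only, so it does not tell us whether a better protocol, with more rounds, could make the obstacle disappear.

Both triangles have a vertex from which the whole pattern is reachable along out-edges. The simplest patterns without such a vertex are the *in-$k$-stars*, in which $k$ users point to a common vertex. Their counts encode the moments of the in-degree distribution, the basic description of popularity in a network.

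In undirected graphs, stars are easy: one round gives error $O(\sqrt n\,d^{k-1}/\epsilon)$ [2]. More generally, Chen and Peng [3] showed that at constant $\epsilon$ every connected $h$-vertex pattern has optimal error $\tilde\Theta(\sqrt n\,d^{h-2})$. This is far below the largest possible count, $\Theta(nd^{h-1})$. We show that the directed model behaves very differently.

Throughout, $n$ is large, $d$ bounds all in- and out-degrees, and
$$\epsilon=O(1),\qquad d\le n,\qquad \epsilon d=\Omega(\log^2 n).\tag{1}$$

**Counting In-stars.** For fixed $k\ge 2$, define
$$\mathcal E_k=\begin{cases}\min\{nd^k,\ d\,n^{k/2}/\epsilon^{k-1}\}&\text{if } d\le \sqrt n/\epsilon,\\ n^{3/2}d^{k-2}/\epsilon^2&\text{if } d>\sqrt n/\epsilon.\end{cases}$$
A two-round protocol with pure privacy has error $O(\mathcal E_k)$. Every protocol with $\delta\le n^{-3k-3}$ has error $\Omega(\mathcal E_k/\log n)$, however many rounds it uses. For $k\ge3$ and constant $\epsilon$, this gives a critical degree $n^{(k-2)/(2k-2)}$. If $d$ is a logarithmic factor below it, no protocol improves on the answer "zero" by more than a constant factor.

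**Learning the In-degree Distribution.** These critical degrees govern every continuous statistic of the distribution of the in-degrees divided by $d$. For constant $\epsilon$, negligible $\delta$ and $d=n^\alpha$, the learnable moments form the staircase in Table 1. On each step, the optimal limiting error for a statistic equals that of an observer who is given those moments exactly and nothing else.

**Table 1: Learnable moments at degree $d=n^\alpha$**

| $\alpha$ | $(0,\frac14)$ | $(\frac14,\frac13)$ | $(\frac13,\frac38)$ | $(\frac{k-2}{2k-2},\frac{k-1}{2k})$ |
|---|---|---|---|---|
| Moments | 2 | 3 | 4 | $k$ |

In summary, this paper makes the following contributions.

- We determine the error of in-star counting up to a factor $O(\log n)$ in the range (1) (Theorems 4.2 and 5.1).
- We prove an inequality that limits what any number of rounds can reveal about a sum of parities shared among several parties (Lemma 5.3).
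- For $d\le\sqrt n/\epsilon$, we extend the lower bound to all patterns in which several bridges enter one vertex (Corollary 5.6).
- We find the exact limiting error of every continuous in-degree statistic between consecutive critical degrees (Theorem 6.1).

**Roadmap.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the protocol, Section 5 the lower bound, and Section 6 the staircase. Section 7 concludes. The appendix contains the remaining proofs.

## 2 RELATED WORK

**Subgraph Counting with Local Differential Privacy.** Edge local differential privacy was formulated by Qin et al. [4]. For undirected graphs, Imola et al. [2] treat stars and triangles, Eden et al. [5] prove lower bounds for triangles, Hu et al. [6] treat acyclic patterns, and Chen and Peng [3] treat all patterns. The interactive lower bounds in [3, 5] reduce from private summation [7]. They have the size of $\sqrt n/\epsilon$ times the effect of one edge, which for stars is $\sqrt n\,d^{k-1}/\epsilon$. Such bounds cannot exhibit a polynomial critical degree.

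For directed graphs, we use the model of Wei et al. [1]. A related distinction between one-sided and two-sided views appears in property testing [8].

Our protocol combines known ideas. Weighting second-round reports by first-round estimates is used for quadratic functionals and power sums in [9, 10]. Debiasing polynomials of Laplace noise appears in [11], and cancelling linear noise in a second round appears in [3]. The main contribution here is the proof that this combination is essentially optimal.

**Lower Bounds for Interactive Protocols.** Moment matching and its duality with polynomial approximation are classical tools in functional estimation [12, 13]. Chen et al. [14] apply moment matching to noninteractive local protocols and raise the question of fully interactive ones. Full interaction can be more powerful than letting each user speak once [15].

For two parties, McGregor et al. [16] bound the accuracy of private inner products, using the fact that inputs remain independent and unpredictable given the transcript. Hadar et al. [17] obtain sharp bounds for interactive correlation estimation. These are the closest precedents for Lemma 5.3 and correspond to its two-party case. The staircase needs an additional power of the leakage from every further party. To our knowledge, neither this multi-party inequality nor the resulting thresholds were previously known.

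## 3 PRELIMINARIES

Let $\mathcal G(n,d)$ be the set of loopless directed graphs on $[n]$ with all in- and out-degrees at most $d$. User $u$ holds its out-neighbor list $\lambda_u\in\{0,1\}^n$. The in-degree of $v$ is $x_v=\sum_u\lambda_{u,v}$, and the number of in-$k$-stars is $f_k(G)=\sum_v\binom{x_v}{k}$. We write
$$\sigma=\sqrt n/\epsilon,\qquad \eta=d/\sigma .$$
Implicit constants may depend on the fixed integers in a statement and on the constants in (1). They never depend on the number of rounds.

### 3.1 Edge-LDP over Directed Graphs

A *protocol* consists of any finite number $T$ of turns. In each turn, the transcript so far determines whether the server or some user speaks. A user's message is a function of its list, its private coins and the transcript. The server's messages, including the output, are functions of its coins and the transcript. Users may speak repeatedly.

**Definition 3.1 (Edge-LDP).** *A protocol satisfies $(\epsilon,\delta)$-edge-LDP if, for all directed graphs $G,G'$ differing in one edge and every set $O$ of transcripts,*
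$$\Pr_G[\tau\in O]\le e^\epsilon\Pr_{G'}[\tau\in O]+\delta .$$
*For $\delta=0$ we say $\epsilon$-edge-LDP.*

A protocol has *error $e$* if, on every $G\in\mathcal G(n,d)$, its output is within $e$ of the target with probability at least $2/3$. We call $\delta$ *negligible* if it is eventually below every inverse polynomial in $n$.

### 3.2 Properties of Protocols and Matrices

**Product Structure.** Suppose disjoint groups of users hold independent data. Each message depends on the data of only one group. By induction, the groups' data remain independent given any prefix of the transcript, and a message changes only the conditional law of the speaker's group.

Apply this to independent uniformly random lists and use Bayes' rule. It follows that, relative to a fixed measure, the transcript on any input has a density of the form
$$\prod_u \ell_u(\tau,\lambda_u).\tag{2}$$

**Matrix Inequalities.** We write $\preceq$ for the positive semidefinite (PSD) order and $\|Y\|_{\rm op}$ for the operator norm. For a real random variable, $\|\xi\|_r=(\mathbb E|\xi|^r)^{1/r}$. For $j\ge2$ matrices, put
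$$\langle Y_1,\dots,Y_j\rangle=\sum_{v,w}\prod_{i=1}^j (Y_i)_{vw}.$$
By the Schur product theorem, entrywise products of PSD matrices are PSD. On PSD arguments this form is therefore monotone in each argument, and
$$0\le\langle Y_1,\dots,Y_j\rangle\le\|Y_1\|_{\rm op}\sum_v\prod_{i=2}^j(Y_i)_{vv}.\tag{3}$$

We also use that the matrix logarithm and $\operatorname{tr}\exp$ are monotone for $\preceq$, together with the following consequence of Lieb's concavity theorem.

**Theorem 3.1 (Tropp [18]).** *For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $Y$,*
$$\mathbb E\operatorname{tr}\exp(H+Y)\le\operatorname{tr}\exp(H+\log\mathbb Ee^Y).$$

## 4 IN-STAR COUNTING WITH EDGE-LDP

### 4.1 Problem Statement and Strawman Solution

**Problem 1.** *Given a fixed $k\ge2$ and a graph $G\in\mathcal G(n,d)$ held as out-neighbor lists, release $f_k(G)$ under $\epsilon$-edge-LDP.*

**Strawman Solution.** Each user perturbs every entry of its list. Summing a column gives an in-degree with noise of order $\sigma$, to which the server applies a debiased polynomial of degree $k$. For $d\le\sigma$, the error has order $\sqrt n\,\sigma^k$, because all $k$ factors carry noise.

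### 4.2 Overview of Local Solution

One factor can be obtained almost without noise. For public weights $w_v$, we have $\sum_v x_vw_v=\sum_u\sum_v\lambda_{u,v}w_v$, and each user can compute its own inner sum.

**Phase 1: Noisy In-degrees.** The server obtains $y_v=x_v+Z_v$. The $Z_v$ are independent copies of $Z$, a sum of $n$ independent $\mathrm{Lap}(2/\epsilon)$ variables. The linear map $g\mapsto\mathbb E\,g(\cdot+Z)$ on polynomials preserves degrees and leading coefficients, so it is invertible. Let $\tilde g$ be the polynomial with $\mathbb E\,\tilde g(x+Z)=g(x)$.

**Phase 2: Weighted Out-degrees.** Write $q(z)=\binom zk$ as $z\,g(z)+r(z)$, where
$$(g,r)=\begin{cases}(q/z,\ 0)&\text{if }\eta\le1,\\ (q',\ q-zq')&\text{if }\eta>1.\end{cases}$$
The users report their out-degrees weighted by $\tilde g(y_v)$, as shown in Algorithm 1.

**Algorithm 1: In-star Counting**

1. If $\mathcal E_k=nd^k$, return $0$.
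2. Each user $u$ sends $\lambda_{u,v}+\mathrm{Lap}(2/\epsilon)$ for every $v\in[n]$.
3. The server forms the column sums $y_v$. It publishes $w_v=\tilde g(y_v)$ and $B=\max_v|w_v|$.
4. Each user $u$ sends $c_u=\sum_v\lambda_{u,v}w_v+\mathrm{Lap}(2B/\epsilon)$.
5. Return $\sum_uc_u+\sum_v\tilde r(y_v)$.

### 4.3 Algorithm Analysis

**Privacy Analysis.**

**Theorem 4.1.** *Algorithm 1 satisfies $\epsilon$-edge-LDP.*

*Proof.* One edge changes one entry in Line 2 by $1$. Given the first round, it changes one report in Line 4 by at most $B$. Each round is thus a Laplace mechanism with budget $\epsilon/2$, and the budgets add. ∎

**Utility Analysis.** The following bound is proved in Appendix A.

**Theorem 4.2.** *Under (1), Algorithm 1 has root mean squared error $O(\mathcal E_k)$ on every $G\in\mathcal G(n,d)$.*

**Complexity Analysis.** Each user performs $O(n)$ arithmetic operations and exchanges $O(n)$ numbers with the server. The server performs $O(n^2)$ operations.

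## 5 LOWER BOUNDS FOR ANY NUMBER OF ROUNDS

### 5.1 Problem Statement and Strawman Solution

**Problem 2.** *The second round removes the noise from one of the $k$ factors. Can further rounds remove it from the others?*

They cannot.

**Theorem 5.1.** *Fix $k\ge2$, assume (1), and let $\delta\le n^{-3k-3}$. Every $(\epsilon,\delta)$-edge-LDP protocol for $f_k$ has error $\Omega(\mathcal E_k/\log n)$. If $n\eta^{2k-2}\log n\le1$, its error is $\Omega(nd^k)$.*

**Strawman Solution.** One can take two in-degree laws with $k-1$ equal moments and exchange them one vertex at a time. Each exchange moves the transcript law by about $\eta^k$, for a total of $n\eta^k$. At constant $\epsilon$, this stops at degree $n^{1/2-1/k}$, for example $n^{1/6}$ in place of $n^{1/4}$ when $k=3$. We need a total of about $\sqrt n\,\eta^{k-1}$. We must therefore show that no adaptive strategy can align the contributions of different vertices.

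### 5.2 Overview of the Lower Bound

**Hard Instances.** Fix $R\ge2$ and disjoint groups $U_1,\dots,U_R$ of $\lfloor n/R\rfloor$ users each. Choose $d_0\in[1,n]$ with $\eta_0:=d_0/\sigma\le1$, and put $p=d_0/n$. Given signs $s_{iv}\in\{\pm1\}$ for $i\in[R]$ and $v\in[n]$, each $u\in U_i$ points independently with probability $p$ to each $v\ne u$ with $s_{iv}=+1$. There are no other edges. Thus $x_v/d_0$ is roughly the fraction of positive signs in column $v$.

The proof has three steps. Privacy hides each single sign (Lemma 5.2). This forces sums of parities to be hidden much more strongly (Lemma 5.3). Interpolation then shows that column laws with equal low-order marginals are hard to distinguish (Lemma 5.4).

The first step is a higher-moment version of the summation lower bound. It is proved in Appendix B.

**Lemma 5.2.** *Assume (1) and $\delta\le n^{-3R-2}$. Fix $i$, $v$ and all edges except those from $U_i$ to $v$, and let $s_{iv}$ be uniform. For every $(\epsilon,\delta)$-edge-LDP protocol,*
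$$\big\|\mathbb E[s_{iv}\mid\tau]\big\|_{2R}=O(\eta_0).$$

### 5.3 Parity Analysis

The next lemma is the core of the paper. It uses only the product structure of protocols.

**Lemma 5.3.** *Let $R$ groups hold independent data, where the data of group $i$ include a uniform vector $s_i\in\{\pm1\}^W$ and $|W|\le n$. For a protocol with transcript $\tau$, put*
$$b_{iv}=\mathbb E[s_{iv}\mid\tau,(s_{iw})_{w\ne v}],$$
*and suppose $\|b_{iv}\|_{2R}\le\beta$ for all $i,v$. Then for every $I\subseteq[R]$ with $|I|=j\ge2$,*
$$\Big\|\,\mathbb E\Big[\sum_{v\in W}\prod_{i\in I}s_{iv}\ \Big|\ \tau\Big]\Big\|_2=O\big(\beta^{\,j-1}\sqrt{n\log n}\big).$$

*Proof.* Let $\mathbb E_t$ denote expectation given the first $t$ turns. In Steps 1–4 we fix a group and omit its index. Let $z=(1,s)$, with the constant coordinate indexed by $0$. Define
$$M_t=\mathbb E_t[zz^\top],\qquad X_t=(\mathrm{Id}+M_t)^{-1},$$
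$$\Phi_t=(M_t-\mathrm{Id})X_t(M_t-\mathrm{Id})=M_t-3\,\mathrm{Id}+4X_t .$$
Then $M_t$ is a martingale with $M_0=\mathrm{Id}$. Moreover $0\preceq X_t\preceq\mathrm{Id}$, $\Phi_t\succeq0$ and $\Phi_0=0$. Put
$$D_t=X_{t+1}-X_t,\qquad B_t=\mathbb E_tD_t,\qquad A_t=4\sum_{r<t}B_r .$$
By construction, $\Phi_t-A_t$ is a martingale starting at $0$.

**Step 1: The drift dominates the variance.** We have
$$D_tX_{t+1}^{-1}D_t=X_{t+1}-2X_t+X_tX_{t+1}^{-1}X_t .$$
Since $\mathbb E_tX_{t+1}^{-1}=X_t^{-1}$ and $X_{t+1}^{-1}\succeq\mathrm{Id}$,
$$B_t=\mathbb E_t[D_tX_{t+1}^{-1}D_t]\succeq\mathbb E_tD_t^2\succeq0.\tag{4}$$
In particular, $A_t$ is PSD and nondecreasing.

**Step 2: $A_T$ has small operator norm.** We have $\|D_t\|_{\rm op}\le1$, and $e^{-x/2}\le1-x/2+x^2/4$ for $|x|\le1$. Hence (4) gives
$$\mathbb E_te^{-D_t/2}\preceq\mathrm{Id}-B_t/4\preceq e^{-B_t/4}.$$
By Theorem 3.1, $\operatorname{tr}\exp\big(\sum_{r<t}(B_r/4-D_r/2)\big)$ is a supermartingale with initial value at most $n+1$. Its final exponent is
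$$A_T/16-(X_T-X_0)/2\succeq A_T/16-\mathrm{Id}/4 .$$
Therefore $\mathbb E\exp(\|A_T\|_{\rm op}/16)\le e^{1/4}(n+1)$, which implies
$$\big\|\,\|A_T\|_{\rm op}\big\|_R=O(\log n).\tag{5}$$

**Step 3: $\Phi_T$ and $A_T$ have small diagonals.** Fix $v\in W$. Let $c=\mathbb E_T[zb_v]$ and $\kappa=\mathbb E_T[b_v^2]\le1$. For $w\ne v$, including $w=0$, the definition of $b_v$ gives $c_w=(M_T)_{wv}$. It also gives $c_v=\kappa$. Thus
$$(M_T-\mathrm{Id})e_v=c-\kappa e_v .$$
By Cauchy–Schwarz, $(y^\top c)^2\le\kappa\,y^\top M_Ty\le\kappa\,y^\top X_T^{-1}y$ for every $y$. Taking $y=X_Tc$ yields $c^\top X_Tc\le\kappa$. Consequently
$$(\Phi_T)_{vv}\le2\kappa+2\kappa^2\le4\kappa,$$
and Jensen's inequality gives $\|\kappa\|_R\le\beta^2$.

We pass to $A_T$ by Garsia's argument [19]. Let $a_t=(A_t)_{vv}$ and $\phi_t=(\Phi_t)_{vv}\ge0$. The sequence $a_t$ is nondecreasing, and $a_{t+1}$ is determined by the first $t$ turns. Hence
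$$\mathbb E a_T^R\le R\,\mathbb E\sum_ta_{t+1}^{R-1}(a_{t+1}-a_t)=R\,\mathbb E\sum_ta_{t+1}^{R-1}(\phi_{t+1}-\phi_t)\le R\,\mathbb E[a_T^{R-1}\phi_T],$$
where the last step is summation by parts. Hölder's inequality gives $\|a_T\|_R\le R\|\phi_T\|_R$. Altogether,
$$\|(\Phi_T)_{vv}\|_R\le4\beta^2,\qquad\|(A_T)_{vv}\|_R\le4R\beta^2.\tag{6}$$

**Step 4: $\Phi_T$ dominates the posterior mean.** Since $e_0^\top X_T^{-1}e_0=2$, Cauchy–Schwarz gives $X_T\succeq e_0e_0^\top/2$. Also $(M_T-\mathrm{Id})e_0=(0,m)$, where $m=\mathbb E_Ts$. From now on, restrict all matrices to the rows and columns in $W$. Then
$$\Phi_T\succeq mm^\top/2.\tag{7}$$

**Step 5: Combining the groups.** Take $I=\{1,\dots,j\}$ and restore the group index as a superscript. The martingale $\Phi^i_t-A^i_t$ moves only when group $i$ speaks, and the speaker is known before each turn. For each $(v,w)$, the product $\prod_{i\in I}(\Phi_t^i-A_t^i)_{vw}$ is therefore a martingale starting at $0$. Summing over $(v,w)$ gives
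$$\mathbb E\,\langle\Phi^1_T-A^1_T,\dots,\Phi^j_T-A^j_T\rangle=0 .$$

Expand this identity. Every term other than $\langle\Phi_T^1,\dots,\Phi_T^j\rangle$ contains some $A^i_T$. Apply (3) with that matrix in the first position, followed by Hölder's inequality, (5) and (6). Each such term has expectation $O(n\beta^{2j-2}\log n)$, so
$$\mathbb E\,\langle\Phi^1_T,\dots,\Phi^j_T\rangle=O(n\beta^{2j-2}\log n).$$

Finally, the groups are independent given $\tau$. The conditional expectation in the lemma thus equals $\sum_v\prod_im^i_v$. By (7) and monotonicity,
$$\Big(\sum_v\prod_{i\in I}m^i_v\Big)^2=\big\langle m^1(m^1)^{\top},\dots,m^j(m^j)^{\top}\big\rangle\le2^j\langle\Phi^1_T,\dots,\Phi^j_T\rangle .$$
Taking expectations proves the lemma. ∎

### 5.4 Error Analysis

For a law $\nu$ on $\{\pm1\}^R$, let $P_\nu$ be the transcript law on the hard instance whose sign columns are independent samples from $\nu$.

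**Lemma 5.4.** *Assume (1) and $\delta\le n^{-3R-2}$, and let $2\le K\le R$ and $0<\gamma<1$. Suppose $\nu_0$ and $\nu_1$ give every point mass at least $\gamma2^{-R}$ and agree on all marginals of fewer than $K$ coordinates. For every $(\epsilon,\delta)$-edge-LDP protocol,*
$$\mathrm{TV}(P_{\nu_0},P_{\nu_1})=O\big(\gamma^{-1}\|\nu_1-\nu_0\|_1\ \eta_0^{K-1}\sqrt{n\log n}\big).$$

*Proof.* Write $\nu_1-\nu_0=2^{-R}\psi$. The marginal condition gives the Fourier expansion
$$\psi(s)=\sum_{|I|\ge K}c_I\prod_{i\in I}s_i,\qquad |c_I|\le\|\nu_1-\nu_0\|_1 .$$
Each $\nu_t=(1-t)\nu_0+t\nu_1$ is a mixture in which the uniform law has weight $\gamma$. Sample the columns through this mixture, and let $W$ be the set of columns drawn from the uniform component. Differentiating the product measure gives, for every event $O$,
$$\frac{d}{dt}P_{\nu_t}(O)=\gamma^{-1}\,\mathbb E\Big[\mathbf 1\{\tau\in O\}\sum_{v\in W}\psi(s_{1v},\dots,s_{Rv})\Big].$$

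Condition on $W$ and on all signs outside $W$. The groups' remaining signs and their edges are now independent across groups, and these signs are uniform. By Lemma 5.2 and Jensen's inequality, Lemma 5.3 applies with $\beta=O(\eta_0)$. Each $I$ therefore contributes $O(|c_I|\,\eta_0^{|I|-1}\sqrt{n\log n})$ to the expectation. Use $\eta_0\le1$ and integrate over $t\in[0,1]$. ∎

**Lemma 5.5.** *Fix $k\ge2$, assume (1) and $\delta\le n^{-3k-2}$, and let $q(z)$ be $\binom zk$ or $z^k$. Every $(\epsilon,\delta)$-edge-LDP protocol for $\sum_vq(x_v)$ has error*
$$\Omega\Big(\min\Big\{nd^k,\ \frac{\sqrt n\,d\,\sigma^{k-1}}{\sqrt{\log n}},\ \frac{\sqrt n\,\sigma^k}{\log n}\Big\}\Big).$$

*Proof.* Let $c>0$ be a small constant and put
$$\eta_*=(c/\sqrt{\log n})^{1/(k-1)},\qquad \eta_0=\min\{\eta/2,\eta_*\},\qquad \rho=\eta_0^{k-1}\sqrt{\log n}\le c .$$
Then $d_0=\eta_0\sigma$ lies in $[1,d/2]$. Take $R=K=k$ and $\gamma=1/2$. Let $\nu_0$ be uniform and $\nu_1(s)=2^{-k}(1+t\prod_is_i)$ with $0<t\le1/2$. Lemma 5.4 bounds the total variation distance by $Ct\rho\sqrt n$ for a constant $C$. Choose $t=\min\{1/2,\ 1/(10C\rho\sqrt n)\}$, so the distance is at most $1/10$.

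We can generate $x_v$ as $\sum_{i:s_{iv}=1}\xi_i$, with independent $\xi_i\sim\mathrm{Bin}(|U_i\setminus\{v\}|,p)$. If $q$ has leading coefficient $a$, its $k$-fold mixed difference is
$$\sum_{s\in\{\pm1\}^k}\Big(\prod_is_i\Big)\,q\Big(\sum_{i:s_i=1}\xi_i\Big)=a\,k!\prod_i\xi_i .$$
Hence the means of $\sum_vq(x_v)$ under the two priors differ by $\Gamma=\Omega(tnd_0^k)$.

Columns are independent, so both standard deviations are $O(\sqrt n\,d_0^k)$. A small $c$ makes $t\sqrt n$ as large a constant as needed. By Chebyshev's inequality, the target is then within $\Gamma/4$ of its mean with probability at least $0.99$. All expected degrees are at most $d/2$, so Chernoff bounds put the graph in $\mathcal G(n,d)$ with probability $1-o(1)$.

A protocol with error below $\Gamma/4$ would therefore identify each prior with probability at least $0.64$. This contradicts the distance bound, so the error is $\Omega(d_0^k\min\{n,\sqrt n/\rho\})$.

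If $\eta_0=\eta/2$, this is at least a constant times the smaller of the first two terms in the lemma. Otherwise it is $\Omega(\sqrt n\,\sigma^k\eta_*^k)$, and $\eta_*^k\ge\eta_*^{2k-2}=c^2/\log n$. ∎

Appendix C derives Theorem 5.1 from Lemma 5.5. The bound also passes to other patterns, as shown in Appendix D. Call an edge of a weakly connected pattern a *bridge* if deleting it destroys weak connectivity.

**Corollary 5.6.** *Let $H$ be a fixed weakly connected pattern on $h$ vertices in which $k\ge2$ bridges enter one vertex. Assume (1), $d\le\sqrt n/\epsilon$ and $\delta\le n^{-3k-3}$. Every $(\epsilon,\delta)$-edge-LDP protocol that counts (not necessarily induced) copies of $H$ has error $\Omega(d^{h-k-1}\mathcal E_k/\log n)$. If $n\eta^{2k-2}\log n\le1$, its error is $\Omega(nd^{h-1})$.*

## 6 IN-DEGREE STATISTICS WITH EDGE-LDP

### 6.1 Problem Statement

Let $\mu_G$ be the distribution of $x_v/d$ for a uniformly random vertex $v$.

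**Problem 3.** *Given a fixed real function $F$ on probability measures on $[0,1]$ that is continuous under weak convergence, release $F(\mu_G)$ under edge-LDP.*

An observer who knows only the first $k$ moments of a distribution has optimal worst-case error
$$\omega_k(F)=\tfrac12\max\Big\{F(\mu_1)-F(\mu_0):\ \int z^j\,d\mu_0=\int z^j\,d\mu_1\ \text{ for }1\le j\le k\Big\}.$$
The maximum exists by compactness.

### 6.2 The Moment Staircase

**Theorem 6.1.** *Fix $k\ge2$ and a continuous $F$. Assume (1), let $\delta$ be zero or negligible, and suppose that*
$$n\eta^{2k-2}\to\infty\qquad\text{and}\qquad n\eta^{2k}\log n\to0 .$$
*Then the optimal error for $F(\mu_G)$ over all $(\epsilon,\delta)$-edge-LDP protocols converges to $\omega_k(F)$. A two-round $\epsilon$-edge-LDP protocol attains this limit.*

For constant $\epsilon$ and $d=n^\alpha$, the two conditions say that $\frac{k-2}{2k-2}<\alpha<\frac{k-1}{2k}$. This gives Table 1.

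*Proof.* **Upper bound.** Run Algorithm 1 in parallel for $f_2,\dots,f_k$, and estimate $f_1$ from Laplace-perturbed out-degrees. Give each task budget $\epsilon/k$.

The $j$-th moment of $\mu_G$ is $j!f_j(G)/(nd^j)+O(1/d)$. Since $\eta\to0$, Theorem 4.2 shows that all $k$ moment estimates have root mean squared error $O(n^{-1/2}\eta^{-(k-1)}+1/d)=o(1)$. Hence there is a sequence $\zeta_n\to0$, independent of $G$, such that all estimates are within $\zeta_n$ with probability at least $2/3$.

Output the midpoint of the range of $F$ over the measures whose moments are within $\zeta_n$ of the estimates. When the estimates are that accurate, the error is at most half the largest gap in $F$ between two measures whose moments differ by at most $2\zeta_n$. By compactness, this tends to $\omega_k(F)$.

**Lower bound.** Let $\mu_0,\mu_1$ attain the maximum defining $\omega_k(F)$. Fix $R>k$ and $\gamma\in(0,1)$, and put $d_0=(1-\gamma)d$. For $b\in\{0,1\}$, define $\nu_b$ as follows. With probability $\gamma$, draw $R$ uniform signs. Otherwise, draw $z\sim\mu_b$ and make each sign positive independently with probability $z$.

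Marginals on at most $k$ coordinates depend only on the first $k$ moments of $\mu_b$. Lemma 5.4 with $K=k+1$ therefore gives
$$\mathrm{TV}(P_{\nu_0},P_{\nu_1})=O\big(\gamma^{-1}\eta^k\sqrt{n\log n}\big)\to0 .$$

Let $\mu_b^{R,\gamma}$ be the law of $(1-\gamma)$ times the fraction of positive signs under $\nu_b$. Since $d/\log n\to\infty$, Chernoff bounds show that $G\in\mathcal G(n,d)$ with probability $1-o(1)$. Together with the law of large numbers, they also give $\mu_G\to\mu_b^{R,\gamma}$ in probability.

An estimator with error bounded away from, and below, $\frac12|F(\mu_1^{R,\gamma})-F(\mu_0^{R,\gamma})|$ would thus distinguish the two priors. This quantity is therefore a lower bound on the limit inferior of the optimal error. Finally, $\mu_b^{R,\gamma}\to\mu_b$ as $R\to\infty$ and $\gamma\to0$, and $F$ is continuous. ∎

**Example 6.1.** For an average $F(\mu)=\int g\,d\mu$ with $g$ continuous, the classical duality [12, 13] gives
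$$\omega_k(F)=\min_{\deg q\le k}\ \max_{z\in[0,1]}|g(z)-q(z)| .$$
Take $g(z)=|z-1/2|$, constant $\epsilon$ and $d=n^{1/5}$. Then $k=2$, and the optimal error tends to exactly $1/16$. The same statistic of the *out*-degrees can be estimated with vanishing error in one round.

## 7 CONCLUSION

When users see only their out-neighbors, there is a cost that interaction cannot remove. Under (1), we determined this cost for in-stars up to a factor $O(\log n)$. Between consecutive critical degrees, we determined the limiting error of every continuous in-degree statistic. Two rounds suffice in both cases. The logarithmic gap and the limiting error at the critical degrees remain open, as does the optimal error for general directed patterns, where Corollary 5.6 gives only a lower bound.

## APPENDIX

## A PROOF OF THEOREM 4.2

If Line 1 returns $0$, the error is at most $nd^k=\mathcal E_k$. Assume it does not.

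Let $\pi_j$ be the debiased version of the monomial $z^j$. Then $\pi_0=1$, $\mathbb E\pi_j(Z)=0$ for $j\ge1$, and
$$z^j=\sum_{i\le j}\binom ji\mathbb E[Z^{j-i}]\,\pi_i(z).$$
Since $\mathbb E|Z|^i=O(\sigma^i)$, induction gives $|\pi_j(z)|=O((|z|+\sigma)^j)$. In particular $\|\pi_j(Z)\|_2=O(\sigma^j)$. Debiasing commutes with translation, so every polynomial $\varphi$ satisfies
$$\tilde\varphi(x+Z)=\sum_j\frac{\varphi^{(j)}(x)}{j!}\,\pi_j(Z).\tag{8}$$

**First-round noise.** Without the noise of Line 4, the output is $\sum_v\tilde\varphi_v(y_v)$, where $\varphi_v(z)=x_vg(z)+r(z)$. The summands are independent and have means $\varphi_v(x_v)=q(x_v)$. Also $\varphi_v^{(j)}(x_v)=O(d^{k-j})$.

*Case 1: $\eta\le1$.* Here $\deg\varphi_v\le k-1$. By (8), each summand has standard deviation $O(\sum_{j=1}^{k-1}d^{k-j}\sigma^j)=O(d\sigma^{k-1})$.

*Case 2: $\eta>1$.* Here $\varphi_v'(z)=(x_v-z)q''(z)$ vanishes at $x_v$. Each summand has standard deviation $O(\sum_{j=2}^kd^{k-j}\sigma^j)=O(d^{k-2}\sigma^2)$.

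In both cases, multiplying by $\sqrt n$ gives $O(\mathcal E_k)$.

**Second-round noise.** By (8), $B=O((d+\sigma+\max_v|Z_v|)^{k-1})$. Bernstein's inequality gives $\|\max_v|Z_v|\|_{2k}=O(\sigma\sqrt{\log n})$. The total noise of Line 4 thus has root mean square
$$O\big(\sigma(d+\sigma\sqrt{\log n})^{k-1}\big).$$

In Case 1, $\mathcal E_k=\epsilon d\,\sigma^k$, so it suffices that $\epsilon d=\Omega(\log^{(k-1)/2}n)$. For $k=2$ this follows from (1). For $k\ge3$, passing Line 1 means $\eta^{k-1}>n^{-1/2}$, which implies $\epsilon d>n^{1/4}$.

In Case 2, $\mathcal E_k=\sqrt n\,\sigma^2d^{k-2}$. The bound follows from $d\le n=O(\sqrt n\,\sigma)$ and $\sigma<d$. ∎

## B PROOF OF LEMMA 5.2

Only the bits $\lambda_{u,v}$ for $u\in U_i\setminus\{v\}$ vary. They are independent $\mathrm{Bernoulli}(\theta)$ variables, with $\theta=p$ if $s_{iv}=+1$ and $\theta=0$ otherwise. Write $\ell_u(0)$ and $\ell_u(1)$ for the two values of user $u$'s factor in (2). By (1), $\epsilon\ge1/n$.

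Call a transcript *good* if $\ell_u(1)\le e^{2\epsilon}\ell_u(0)$ and $\ell_u(0)\le e^{2\epsilon}\ell_u(1)$ for all these users. Fix $u$ and all other bits, and let $Q_0,Q_1$ be the transcript laws for the two values of $u$'s bit. The event $O=\{\ell_u(1)>e^{2\epsilon}\ell_u(0)\}$ satisfies
$$Q_0(O)\le e^{-2\epsilon}Q_1(O),\qquad Q_1(O)\le e^\epsilon Q_0(O)+\delta .$$
Both probabilities are therefore $O(\delta/\epsilon)$. By symmetry and a union bound, under every assignment of the bits,
$$\Pr[\text{not good}]=O(n\delta/\epsilon)=O(n^{-3R}).\tag{9}$$

Fix $\theta\in\{0,p\}$. On good transcripts of positive density, define
$$a_u=\frac{\ell_u(1)-\ell_u(0)}{(1-\theta)\ell_u(0)+\theta\ell_u(1)},$$
and set $a_u=0$ elsewhere. Then $|a_u|\le\epsilon':=e^{2\epsilon}-1=\Theta(\epsilon)$.

For a set $J$ of $2R$ users, (2) expresses $\mathbb E_\theta\prod_{u\in J}a_u$ as the alternating sum of $\Pr[\text{good}]$ over all assignments of the bits in $J$. By (9), this is $O(n^{-3R})$.

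Let $\bar a_u=a_u/(\epsilon'\sqrt n)$. There are at most $n^{2R}$ sets $J$, and $(\epsilon'\sqrt n)^{-2R}\le n^R$. So the elementary symmetric polynomial of degree $2R$ satisfies $|\mathbb E_\theta\,e_{2R}(\bar a)|=O(1)$.

Put $Y=\sum_u\bar a_u$. All power sums $\sum_u\bar a_u^j$ with $j\ge2$ have absolute value at most $1$. Newton's identities therefore give
$$Y^{2R}=(2R)!\,e_{2R}(\bar a)+O(1+|Y|^{2R-2}).$$
Taking expectations and applying Hölder's inequality yields $\mathbb E_\theta Y^{2R}=O(1)$.

On good transcripts, the likelihood ratio of the other value of $\theta$ to this one is $L=\prod_u(1\pm pa_u)$, with one common sign. Since $p\epsilon'=O(\eta_0/\sqrt n)\le1/2$,
$$|\log L|\le p\epsilon'\sqrt n\,|Y|+np^2\epsilon'^2=O\big(\eta_0(|Y|+1)\big).$$
Moreover, $|\mathbb E[s_{iv}\mid\tau]|=\tanh(|\log L|/2)\le|\log L|$. Good transcripts thus contribute $O(\eta_0^{2R})$ to the $2R$-th moment.

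The remaining transcripts contribute $O(n^{-3R})$ by (9). This is also $O(\eta_0^{2R})$, because $\eta_0\ge n^{-3/2}$. Averaging over the two values of $\theta$ completes the proof. ∎

## C PROOF OF THEOREM 5.1

*Case 1: $\eta\le1$.* Each of the three terms in Lemma 5.5 is at least $\mathcal E_k/\log n$. If $n\eta^{2k-2}\log n\le1$, each is at least $nd^k$. This proves both claims in this case.

*Case 2: $\eta>1$.* Suppose a protocol for $f_k$ has error $e$. Put $n'=\lfloor n/2\rfloor$ and $D=\lfloor d/(2k)\rfloor$, and let $G\in\mathcal G(n',\lfloor d/2\rfloor)$.

For $b\in\{0,D,\dots,kD\}$, add $n'$ helper vertices that point to the vertices of $G$ along a public $b$-regular bipartite graph. Add an isolated vertex if $n$ is odd. The result lies in $\mathcal G(n,d)$, and the server can simulate the new vertices. By Vandermonde's identity, the number of in-$k$-stars is
$$P(b)=\sum_{j=0}^k\binom b{k-j}f_j(G).$$
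Hence $f_2(G)$ is the $(k-2)$-th forward difference of the polynomial $P$ at $0$, with unit step.

Using medians of $O(1)$ runs, estimate all $k+1$ values of $P$ within $e$, simultaneously with probability at least $2/3$. Then interpolate. The error polynomial has degree at most $k$ and absolute value at most $e$ at $0,D,\dots,kD$. Its $(k-2)$-th derivative on $[0,kD]$ is therefore $O(e/D^{k-2})$, and so is its $(k-2)$-th forward difference at $0$.

We have obtained an $(O(\epsilon),O(\delta))$-edge-LDP protocol for $f_2$ with error $O(e/d^{k-2})$. Since $d>\sigma$, Lemma 5.5 with $k=2$ shows that this error is $\Omega(\sqrt n\,\sigma^2/\log n)$. Thus $e=\Omega(\mathcal E_k/\log n)$. ∎

## D PROOF OF COROLLARY 5.6

Let $D=\lfloor d/h\rfloor$, and let $n'=\Theta(n)$ be the largest multiple of $D$ not exceeding $n/h$. Split $[n']$ into blocks of size $D$. Given $G\in\mathcal G(n',D)$, build a graph on the layers $\{a\}\times[n']$ for $a\in V(H)$, padded with isolated vertices. Each edge $(a,b)$ of $H$ contributes edges as follows.

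- If it is one of the $k$ chosen bridges, join $(a,u)$ to $(b,v)$ whenever $(u,v)$ is an edge of $G$.
- Otherwise, join $(a,u)$ to $(b,v)$ whenever $u$ and $v$ lie in the same block.

The result lies in $\mathcal G(n,d)$. User $u$ can simulate all vertices $(a,u)$, and one edge of $G$ affects only $k$ edges.

A set with one vertex in each layer spans at most $|E(H)|$ edges. It therefore supports a copy of $H$ exactly when every edge of $H$ is realized between the corresponding layers, and that copy is unique. Deleting the $k$ bridges leaves $k+1$ components, each containing exactly one of the $k+1$ bridge endpoints. Once these endpoints are placed, every other vertex has $D$ choices. The number of copies that meet all layers is thus
$$D^{h-k-1}\sum_vx_v^k .$$

Inclusion–exclusion over the $2^h$ sets of layers computes this number from unrestricted counts of $H$. Take medians of repeated runs and apply group privacy. A protocol for $H$ with error $e$ then yields an $(O(\epsilon),O(\delta))$-edge-LDP protocol for $\sum_vx_v^k$ with error $O(e/d^{h-k-1})$. Both claims follow from Lemma 5.5, as in Case 1 of Appendix C. ∎
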